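# The Exact Cost of Adaptation Delay for Local Learning Rules with Independent White Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an $N$-tap adaptive filter is pipelined over $K$ cells, each cell sees its own inputs and a common residual that arrives $d$ samples late. We find the smallest excess mean square error (EMSE) obtainable from this information as $K\to\infty$. The cells may have unlimited memory and computing power, and may exchange $o(K)$ bits per sample. We assume independent input vectors that are white Gaussian or white binary, Gaussian noise, and a Gaussian target that is fixed or performs a random walk.

Over $O(N)$ samples, no rule with bounded EMSE asymptotically beats the delayed LMS (DLMS) algorithm with one added term. For a fixed target and $d/N\to\theta$, the best decay down to the noise level has exponent $\lambda$ per $N$ samples, where $\lambda e^{\lambda\theta}=1$. For a moving target the minimal steady state EMSE is found in closed form. Ordinary DLMS with a tuned step size comes within a factor $1.5319\ldots$ of it, and this constant is sharp.

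## 1. INTRODUCTION

Spreading an adaptive filter over a pipelined array makes the residual reach the coefficients late. The usual response is the DLMS algorithm. Its stability range was found by Kabal [2], and its mean square behavior was studied in [1] and [3]. An exact analysis for independent white Gaussian inputs appears in [4]. Haimi-Cohen, Herzberg and Be'ery [1], motivated by systolic arrays with $d=N$, showed that the mean coefficients cannot converge with a ratio below $d/(d+1)$.

These results concern one algorithm. They do not tell the designer how much of the loss is forced by the delay and how much could be recovered by a better update. The delay can be corrected exactly if inner products between past input vectors are available, and in a tapped delay line these are cheap [5][6]. For independent input vectors they require further sums across the whole array.

This work settles the question for independent white inputs. We allow every rule in which a cell uses its own inputs, the delayed residual, and a bus carrying $o(1)$ bits per cell per sample. Theorem 1 gives the limiting optimal learning curve among such rules with bounded EMSE. Theorems 2 and 3 give the optimal convergence rate and tracking error. For $d=0$ the results say that LMS with the right step sizes is asymptotically optimal in this whole class.

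The closest earlier optimality theorems restrict the form of the algorithm. They treat iterates in the span of delayed gradients [7], streaming procedures that retain only posterior marginals [8], or a fixed number of Lipschitz first order iterations [9]. For $d=0$ and a fixed target, our curve is the known one of Bayesian on-line learning [8][10]. The communication bounds of [11][12] cover arbitrary protocols, but concern orders of magnitude and have no delayed feedback. Here the rule is any measurable function, it acts $O(N)$ times on a residual that it influences itself, and the bound is asymptotically exact.

Section 2 sets up the model. Section 3 determines the minimal EMSE, and Section 4 derives the convergence rate and the steady state. Section 5 discusses the consequences for design.

## 2. PROBLEM FORMULATION

For $t=0,1,\ldots$ the desired signal and the residual are

$$g(t)=x(t)^Tw^*(t)+\xi(t),\qquad r(t)=g(t)-x(t)^Tw(t).\tag{1}$$

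The entries of the vectors $x(t)\in\mathbb R^N$, $N\ge2$, are independent across taps and time. They are either standard Gaussian or white binary (WB), that is, $\pm1$ with equal probability. As in [1], put $\alpha=2$ in the first case and $\alpha=0$ in the second. Let $N'=N+\alpha-1$. In both cases, for every fixed vector $u$,

$$E(x^Tu)^2=|u|^2,\qquad E(x^Tu)^4\le3|u|^4,\qquad Ee^{x^Tu}\le e^{|u|^2/2}.\tag{2}$$

The noise is $\xi(t)\sim\mathcal N(0,\sigma^2)$. The target satisfies $w^*(t+1)=w^*(t)+\delta(t)$, where

$$w^*(0)\sim\mathcal N(0,p_0I/N),\qquad \delta(t)\sim\mathcal N(0,qI/N^2).$$

The variables $w^*(0),x(t),\xi(t),\delta(t)$ are all independent. The parameters $\sigma>0$, $p_0\ge0$ and $q\ge0$ do not depend on $N$.

**Local rules.** The taps are divided equally among $K$ cells, and a subscript $k$ denotes the part of a vector in cell $k$. Before sample $t$, all cells know:

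- the residuals $r(s)$ for $s<t-d$;
- everything written so far on a common bus;
- a random seed, independent of the signals.

Cell $k$ also knows $x_k(s)$ for $s<t$. Before each sample, $b$ bits are written on the bus one at a time. The common knowledge determines which cell writes the next bit, and the bit is any measurable function of what that cell knows. Each cell then chooses $w_k(t)$ as any measurable function of what it knows.

We consider sequences of local rules with

$$N\to\infty,\qquad K\to\infty,\qquad b/K\to0.\tag{3}$$

The delay $d$ may depend on $N$. The DLMS algorithm, with $w(t)=0$ for $t\le d$ and

$$w(t+1)=w(t)+\mu\,x(t-d)r(t-d),\tag{4}$$

is a local rule with $K=N$ and $b=0$.

Let $u(t)=w^*(t)-w(t)$ and $V(t)=|u(t)|^2$. Since $x(t)$ and $\xi(t)$ are independent of $u(t)$,

$$\mathrm{EMSE}(t)=Er(t)^2-\sigma^2=EV(t).$$

The gradient noise $e(t)=x(t)r(t)-u(t)$ has mean zero given the whole target path and all earlier data. From $E|x|^2(x^Tu)^2=(N+\alpha)|u|^2$ we get

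$$E|e(t)|^2=N\sigma^2+N'\,\mathrm{EMSE}(t).\tag{5}$$

Below, $D(\cdot\|\cdot)$ is relative entropy, logarithms are natural, and $y_+=\max(y,0)$.

## 3. THE MINIMAL EMSE

Define the *compensated DLMS* algorithm by $w(t)=0$ for $t\le d$ and

$$w(t+1)=w(t)+\mu(t-d)\big[x(t-d)r(t-d)+w(t-d)-w(t)\big].\tag{6}$$

This rule is local and needs no bus. The added term is a familiar device. It is a Smith predictor [13], or the delay compensation of [14] with the Hessian replaced by its mean. What is new is its optimality.

Let $\bar u(t)=w^*(t)-w(t+d)$ and $A(t)=E|\bar u(t)|^2$. By eq. (6),

$$\bar u(t+1)=(1-\mu(t))\bar u(t)-\mu(t)e(t)+\delta(t).$$

The three terms are uncorrelated. Also, $u(t+d)$ equals $\bar u(t)$ plus $d$ increments independent of it. Hence $A(0)=p_0$ and

$$\begin{aligned}A(t+1)&=(1-\mu(t))^2A(t)+\mu(t)^2\big[N\sigma^2+N'\,\mathrm{EMSE}(t)\big]+q/N,\\ \mathrm{EMSE}(t)&=A((t-d)_+)+q\min(t,d)/N.\end{aligned}\tag{7}$$

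Define $p(0)=p_0$ and

$$\begin{aligned}J(t)&=p((t-d)_+)+q\min(t,d)/N,\\ R(t)&=N\sigma^2+N'J(t),\\ p(t+1)&=\frac{p(t)R(t)}{p(t)+R(t)}+\frac qN.\end{aligned}\tag{8}$$

With the step sizes $\mu(t)=p(t)/(p(t)+R(t))$, eq. (7) gives $A(t)=p(t)$ and $\mathrm{EMSE}(t)=J(t)$.

We now prove the converse. The difficulty is that the cells become dependent once the residuals are known. We compare the true law with one under which they remain independent. The relative entropy between the two laws is of order $N$. We show that the dependence between cells accounts for all but $o(N)$ of it, so that a typical cell has nearly the same posterior under both.

Fix $\tau>0$, let $T=\lfloor\tau N\rfloor$, and take local rules satisfying (3) whose EMSE is bounded uniformly in $N$ and $t\le T$. Constants $C$ do not depend on $N$ or $t$, and all $o(\cdot)$ terms are uniform in $t\le T$. It suffices to prove the lower bound along some subsequence of any given subsequence. Write $v_k(t)=|u_k(t)|^2$, and let "avg" denote the average over $k\le K$ and $t\le T$.

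The first lemma removes large coefficients and makes $V(t)$ almost public. It uses dithered quantization with a random step to simulate Gaussian noise exactly, as in [15].

**Lemma 1:** *Along a subsequence, the rules can be replaced by modified rules whose EMSE is larger by at most $o(1)$. The modified rules operate with noise variance $\nu=\sigma^2-o(1)$, and their bus symbols are integers. The seed selects $o(K)$ "informed" cells, whose symbols before sample $t$ may also depend on their own $w_k^*(t)$. Moreover:*

*(a) The entropies of all symbols written before sample $T$ sum to $o(KN)$.*

*(b) $E(Kv_k(t))^2\le C\sqrt K$, and*
$$\lim_{L\to\infty}\limsup_N\ \operatorname{avg}E\big[Kv_k(t)\,1\{Kv_k(t)>L\}\big]=0.$$

*(c) The bus before sample $t$ determines a number $\hat V(t)\ge0$ with $E(\hat V(t)-V(t))^2=o(1)$.*

**Proof:** *Truncation.* Put $Y=Y_k(t)=K|w_k(t)|^2$. For each $t$ we have $K^{-1}\sum_kEY\le C$. Pass to a subsequence on which $\operatorname{avg}E[Y1\{Y\le L\}]$ converges for every integer $L$. The limits $m_L$ increase to a finite $m_\infty$. Choose $B\to\infty$, with $B\le K^{1/4}$, so slowly that $\operatorname{avg}E[Y1\{Y\le B\}]\to m_\infty$. Then

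$$\operatorname{avg}E[Y1\{L<Y\le B\}]\to m_\infty-m_L.\tag{9}$$

The new coefficients are $\tilde w_k=w_k1\{Y\le B\}$. They satisfy

$$K|w_k^*-\tilde w_k|^2\le2K|w_k^*|^2+2Y1\{Y\le B\}.$$

Since $E(K|w_k^*|^2)^2\le C$, this and eq. (9) give (b). By Cauchy–Schwarz, the EMSE grows by at most $\sum_kE[|w_k^*|^21\{Y>B\}]\le C/\sqrt B$.

*Simulation of the old residual.* The cells still need the old residual to compute $w_k(t)$. Put $\epsilon=B^{-1/4}$ and $\nu=\sigma^2-\epsilon^2$. For each $(k,t)$, add to the seed an independent uniform $U\in[0,1)$ and an independent chi variable $\chi$ with three degrees of freedom. Let $\Delta=2\epsilon\chi/\sqrt K$. After sample $t$, cell $k$ writes

$$n_k=\lfloor y_k/\Delta+U\rfloor,\qquad y_k=x_k(t)^T(w_k(t)-\tilde w_k(t)).$$

All cells can form $\hat y_k=\Delta(n_k-U+\frac12)$. Whatever $y_k$ is, the error $\hat y_k-y_k$ is uniform on $(-\Delta/2,\Delta/2]$ given $\Delta$. The product of $\chi$ and an independent uniform variable on $[-1,1]$ is standard Gaussian. So these errors are independent $\mathcal N(0,\epsilon^2/K)$ variables, independent of the signals and the old seed.

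Subtracting $\sum_k\hat y_k$ from the new residual therefore gives $x^T(w^*-w)$ plus fresh Gaussian noise of variance $\sigma^2$. Running the old rule on this sequence reproduces the joint law of $w$ and $w^*$.

Since $E\chi^{-1}<\infty$ and $E|y_k|\le EY/\sqrt{KB}$,

$$E|n_k|=E|y_k|\,E\Delta^{-1}\le CB^{-1/4}EY.$$

Comparison with a two-sided geometric law bounds the entropy of any integer variable $n$ by

$$\beta E|n|+\log\coth(\beta/2)\qquad(\beta>0).\tag{10}$$

Taking $\beta=B^{1/8}$ shows that the new symbols contribute $o(KN)$. The old bits do too, by (3).

*Estimation of $V$.* From here on $u$, $v_k$ and $V$ refer to the new coefficients. Let $m=\lceil K^{3/4}\rceil$. Add to the seed independent uniform cell indices $k_1,\ldots,k_m$ and independent uniform $U_1,\ldots,U_m\in[0,1)$. These cells are the informed ones.

Just before sample $t$, cell $k_i$ writes $\lfloor Kv_{k_i}(t)+U_i\rfloor$. Let $\hat V(t)$ be the mean of these $m$ symbols. The coefficients do not use them. Given $u(t)$, they are therefore independent with mean $V(t)$, and (b) gives

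$$E(\hat V-V)^2\le C\sqrt K/m=o(1).$$

By eq. (10) with $\beta=1$, they add entropy at most $CmN=o(KN)$. ∎

We work with the modified rules from now on, and $\xi$ denotes their noise.

**Lemma 2:** *For probability measures $\mathsf P,\mathsf Q$ and a function $f\ge0$ in $L^2(\mathsf Q)$,*
$$E_{\mathsf P}f\ge E_{\mathsf Q}f-\big(2D(\mathsf P\|\mathsf Q)\,E_{\mathsf Q}f^2\big)^{1/2}.$$

**Proof:** We may assume $D(\mathsf P\|\mathsf Q)<\infty$. With $h=d\mathsf P/d\mathsf Q$, we have $E_{\mathsf Q}f-E_{\mathsf P}f\le E_{\mathsf Q}[f(1-h)_+]$. Apply Cauchy–Schwarz and $(1-h)_+^2\le2(h\log h-h+1)$. ∎

Fix $t\le T$ and let $n=(t-d)_+$. The variables of cell $k$ are

$$Z_k=\big(w_k^*(0),\ldots,w_k^*(t);\ x_k(0),\ldots,x_k(n-1)\big).$$

Let $G$ consist of the seed and the inputs $x(s)$ with $n\le s<t$. It is independent of $Z=(Z_k)$. Let $\Omega$ consist of $G$, the residuals $r(0),\ldots,r(n-1)$, and the bus before sample $t$. For $s\le t$, the vector $w_k(s)$ is a function of $\Omega$ and the inputs in $Z_k$. For $s<n$ put

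$$S(s)=x(s)^Tu(s),\qquad \eta(s)=\frac{r(s)}{\nu+\hat V(s)}.$$

Let $\mathbf 1_k(Z_k,\Omega)$ indicate that all symbols written by cell $k$ agree with its rule. This is the usual factorization of a protocol, as in [11]. Let $\phi_v$ be the $\mathcal N(0,v)$ density. Given $G$, take as reference measure the product of the prior of $Z$, Lebesgue measure for the residuals, and counting measure for the bus. The true law $\mathsf P$ of $(Z,\Omega)$ then has density

$$\prod_k\mathbf 1_k\ \prod_{s<n}\phi_\nu\big(r(s)-S(s)\big).$$

Define a comparison measure $\mathsf Q$ by the density

$$\prod_k\mathbf 1_k\ \prod_{s<n}\phi_{\nu+\hat V(s)}(r(s))\exp\!\Big(\eta(s)S(s)-\tfrac12\eta(s)^2V(s)\Big).\tag{11}$$

The mass of $\mathsf Q$ is at most one. Indeed, given $Z$ and the residuals, exactly one bus content satisfies all the indicators. With that content, $u(s)$ and $\hat V(s)$ involve only inputs and residuals before time $s$. We can thus integrate over $x(n-1),r(n-1),x(n-2),\ldots$ in turn, using eq. (2).

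Both $S(s)$ and $V(s)$ are sums over cells. For fixed $\Omega$, eq. (11) is therefore a product of functions of the separate $Z_k$. Let $\mathsf Q(Z_k|\Omega)$ denote the normalized factors.

**Lemma 3:** $\displaystyle\sum_kE\,D\big(\mathsf P(Z_k|\Omega)\,\|\,\mathsf Q(Z_k|\Omega)\big)=o(N)$.

**Proof:** Let

$$\Gamma=E\,D\Big(\mathsf P(Z|\Omega)\,\Big\|\,\prod_k\mathsf P(Z_k|\Omega)\Big).$$

Apply the chain rule. The term for the marginals of $\Omega$ is nonnegative because $\mathsf Q$ has mass at most one. Hence

$$E\log\frac{d\mathsf P}{d\mathsf Q}\ge\Gamma+\sum_kE\,D\big(\mathsf P(Z_k|\Omega)\|\mathsf Q(Z_k|\Omega)\big).\tag{12}$$

Omitting the time index, put

$$\kappa=\frac V{\nu+V},\qquad F=\frac12\log\Big(1+\frac V\nu\Big)-\frac\kappa2 .$$

We show that, up to $o(N)$, the left side of (12) is at most $\sum_{s<n}EF(s)$ and $\Gamma$ is at least this sum.

*Step 1: the left side.* The contribution of time $s$ to $\log(d\mathsf P/d\mathsf Q)$ is

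$$\frac12\log\frac{\nu+\hat V}\nu-\frac{\xi^2}{2\nu}+\frac{r^2}{2(\nu+\hat V)}-\eta S+\frac{\eta^2V}2 .$$

Given $u(s)$ and $\hat V(s)$, we have $Er^2=\nu+V$ and $ErS=V$. With $y=(\nu+V)/(\nu+\hat V)$, the conditional mean of the contribution is

$$F+\tfrac12(y-1-\log y)+\tfrac\kappa2(y-1)^2\le F+\frac{(V-\hat V)^2}{\nu^2}.$$

Here we used $y-1-\log y\le(y-1)^2/y$. By Lemma 1(c),

$$E\log\frac{d\mathsf P}{d\mathsf Q}\le\sum_{s<n}EF(s)+o(N).\tag{13}$$

*Step 2: a typical input is still almost unknown.* Let $\mathsf P_{k,s}$ be the law of $x_k(s)$ given $\Omega$, the target path in $Z_k$, and the earlier inputs of cell $k$. Let $D_{k,s}$ be its relative entropy from the prior of $x_k(s)$. By the chain rule and the independence of the $Z_k$,

$$\sum_k\sum_{s<n}ED_{k,s}\le\sum_kI(Z_k;\Omega)\le I(Z;\Omega).$$

Reveal $G$ first, and then the rest of $\Omega$ in order of generation. A bus symbol contributes at most its entropy to $I(Z;\Omega)$. A residual contributes at most $\frac12\log(1+EV(s)/\nu)\le C$. Since $K\to\infty$, Lemma 1(a) gives

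$$\sum_k\sum_{s<n}ED_{k,s}=o(KN).\tag{14}$$

Define

$$\varepsilon(s)=\sum_kv_k(s)\min\big(1,\ v_k(s)+4\sqrt{D_{k,s}}\big).$$

Split the terms according to whether $Kv_k(s)\le L$, and set $D_{k,s}=0$ for $s\ge n$. This gives

$$\frac1{T+1}\sum_{s<n}E\varepsilon(s)\le L\Big(\frac LK+4\sqrt{\operatorname{avg}ED_{k,s}}\Big)+\operatorname{avg}E\big[Kv_k1\{Kv_k>L\}\big].$$

Let $N\to\infty$ and then $L\to\infty$. By eq. (14) and Lemma 1(b),

$$\sum_{s<n}E\varepsilon(s)=o(N).\tag{15}$$

*Step 3: the dependence between cells.* Let $\mathsf P_s$ be the law of $x(s)$ given $\Omega$, the target path in $Z$, and all earlier inputs. Let $\mathsf P'_s=\prod_k\mathsf P_{k,s}$. The chain rule gives

$$\Gamma\ge\sum_{s<n}E\,D(\mathsf P_s\|\mathsf P'_s).$$

This conditioning fixes $u(s)$ and $r(s)$. We use the variational inequality

$$D(\mathsf P_s\|\mathsf P_s')\ge E_{\mathsf P_s}f-\log E_{\mathsf P_s'}e^f,\qquad f=-\frac{(S-\kappa r)^2}{2\nu}.\tag{16}$$

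Under the true law, given only $u(s)$, the variable $S-\kappa r=(1-\kappa)S-\kappa\xi$ has second moment $\nu\kappa$. So the first term on the right has expectation $-E\kappa/2$.

For the second term, let $\psi_k$ be the characteristic function of $x_k^Tu_k$ under $\mathsf P_{k,s}$, and let $\omega\sim\mathcal N(0,1/\nu)$. Since $e^f=E_\omega e^{i\omega(S-\kappa r)}$,

$$E_{\mathsf P'_s}e^f\le E_\omega\prod_k|\psi_k(\omega)|.$$

The quantity $1-|\psi_k|^2$ is the mean of $1-\cos(\omega(x_k-x_k')^Tu_k)$ for independent $x_k,x_k'$ with law $\mathsf P_{k,s}$. Under the prior, eq. (2) shows that this function has mean at least $\omega^2v_k-\omega^4v_k^2/2$ and second moment at most $3\omega^4v_k^2$. Apply Lemma 2, with relative entropy $2D_{k,s}$ for the pair. Using also $1-|\psi_k|^2\ge0$, we get

$$1-|\psi_k|^2\ge\omega^2v_k-\omega^2(1+\omega^2)\,v_k\min\big(1,\ v_k+4\sqrt{D_{k,s}}\big).$$

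Now $|\psi_k|\le\exp(-(1-|\psi_k|^2)/2)$, and the function $\min(1,e^y)$ is 1-Lipschitz. Thus

$$\prod_k|\psi_k|\le e^{-\omega^2V/2}+\tfrac12\omega^2(1+\omega^2)\varepsilon(s),$$

and averaging over $\omega$ gives

$$E_{\mathsf P_s'}e^f\le(1+V/\nu)^{-1/2}+C\varepsilon(s).$$

Substitute this into eq. (16), and use $\log(1+y)\le\sqrt y$ and Cauchy–Schwarz:

$$E\,D(\mathsf P_s\|\mathsf P_s')\ge EF(s)-E\log\big(1+C\varepsilon(s)\sqrt{1+V/\nu}\big)\ge EF(s)-C\sqrt{E\varepsilon(s)}.$$

By eq. (15), $\Gamma\ge\sum_{s<n}EF(s)-o(N)$. Together with eqs. (12) and (13), this proves the lemma. ∎

Under $\mathsf Q$, each tap of an uninformed cell faces a scalar Kalman filtering problem. Its variances, multiplied by $N$, are given by $\hat p(0)=p_0$ and

$$\hat p(s+1)=\frac{\hat p(s)}{1+\hat p(s)\eta(s)^2/N}+\frac qN,\qquad \hat J(t)=\hat p((t-d)_+)+\frac{q\min(t,d)}N.\tag{17}$$

Up to time $T$, all of $p,\hat p,J,\hat J$ lie in $[0,p_0+q\tau]$.

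**Lemma 4:** $E(\hat J(t)-\hat V(t))_+=o(1)$.

**Proof:** Take an uninformed cell $k$, and condition on $\Omega$ and on its inputs $X_k=(x_k(s))_{s<n}$. Then $\mathbf 1_k$ and all $w_k(s)$ are fixed. The exponent in eq. (11) is a sum of linear terms and the terms $-\eta(s)^2w_j^*(s)^2/2$, where $j$ runs over the taps of the cell.

Under $\mathsf Q$ these taps are therefore independent Gaussian random walks, observed with precision $\eta(s)^2$ at the times $s<n$. In particular $w_j^*(t)$ is Gaussian with variance $\hat J(t)/N$.

Let $D_j$ be the relative entropy between the conditional laws of $w_j^*(t)$ under $\mathsf P$ and $\mathsf Q$. Relative entropy from a product measure dominates the sum of the marginal relative entropies. So the chain rule and Lemma 3 give $E\sum_jD_j=o(N)$, the sum being over taps of uninformed cells.

Any Gaussian variable $Y$ satisfies $EY^4\le3(EY^2)^2$. Lemma 2 with $f=u_j(t)^2$ then yields

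$$E[u_j(t)^2\mid\Omega,X_k]\ge\big(1-\sqrt{6D_j}\big)_+\hat J(t)/N.$$

Take the expectation given $\Omega$ and sum over $j$. The informed cells hold only $o(N)$ taps, so

$$E\big(\hat J(t)-E[V(t)|\Omega]\big)_+=o(1).$$

Finally, $\hat V(t)$ is a function of $\Omega$, and hence

$$E\big|E[V(t)|\Omega]-\hat V(t)\big|\le E|V(t)-\hat V(t)|=o(1).\qquad∎$$

We can now state the main result.

**Theorem 1:** *In the model of Section 2, the compensated DLMS algorithm with $\mu(t)=p(t)/(p(t)+R(t))$ has $\mathrm{EMSE}(t)=J(t)$ for all $N$, $d$ and $t$.*

*Conversely, fix $\tau>0$ and take any sequence of local rules satisfying (3), with any delays, whose EMSE is bounded uniformly in $N$ and $t\le\tau N$. Then*

$$\liminf_{N\to\infty}\ \min_{t\le\tau N}\big[\mathrm{EMSE}(t)-J(t)\big]\ge0.$$

**Proof:** The first statement was shown after eq. (8). For the converse, put $a(s)=(p(s)-\hat p(s))_+$. By eqs. (8) and (17),

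$$(J(s)-\hat V(s))_+\le a((s-d)_+)+(\hat J(s)-\hat V(s))_+.\tag{18}$$

The same equations give $p(s+1)-\hat p(s+1)\le p(s)-\hat p(s)+\gamma(s)/N$, where

$$\gamma(s)=\hat p(s)^2\eta(s)^2-\frac{p(s)^2}{\sigma^2+J(s)}+\frac CN .$$

Consequently

$$a(s+1)^2\le a(s)^2+2a(s)\gamma(s)/N+\gamma(s)^2/N^2.\tag{19}$$

By eq. (2) and Lemma 1(b), $E\gamma(s)^2\le C(1+EV(s)^2)\le C\sqrt N$. Given the seed, the target path and all data before sample $s$, the mean of $\eta(s)^2$ is

$$\frac{\nu+V}{(\nu+\hat V)^2}\le\frac1{\sigma^2+J(s)}+C\big[(J(s)-\hat V)_++|V-\hat V|+\sigma^2-\nu\big].$$

Whenever $a(s)>0$ we have $\hat p(s)<p(s)$. Taking expectations in eq. (19), and using eq. (18) with Lemmas 1(c) and 4, we obtain

$$Ea(s+1)^2\le Ea(s)^2+\frac CN\Big[\max_{s'\le s}Ea(s')^2+o(1)\Big].$$

Since $a(0)=0$ and $T\le\tau N$, Gronwall's inequality gives $\max_{s\le T}Ea(s)^2=o(1)$. Eq. (18) now shows that $E\hat V(t)\ge J(t)-o(1)$. Lemma 1 transfers this bound to $EV(t)$, and then to the original rules. ∎

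If $d=0$, the added term in eq. (6) vanishes and the optimal rule is LMS with a variable step size.

The condition $b=o(K)$ cannot be relaxed to $b=K$. Take WB input, $q=0$, $d=O(N)$ and $b=K=N$. The cells can publish their inputs, recover $g(s)$, and compute the centralized posterior mean. Let $X$ be the matrix of the first $2N$ inputs. The least eigenvalue of $X^TX/N$ tends to $(\sqrt2-1)^2$ [16], so

$$\mathrm{EMSE}(d+2N)=E\operatorname{tr}\big(NI/p_0+X^TX/\sigma^2\big)^{-1}\le6\sigma^2+o(1).$$

For $p_0>0$ and small $\sigma$ this is below $J(d+2N)$, by the next theorem.

## 4. CONVERGENCE RATE AND STEADY STATE EMSE

The analysis of DLMS in [1] rests on the equation $z^d(1-z)=\mu$. The optimal rule is governed by the same equation with a negative right side. Let $z>1$ be the root of

$$z^d(1-z)=-1/N'.\tag{20}$$

**Theorem 2:** *Let $q=0$ and $p_0>0$. For every $\sigma>0$ we have $J(t)\ge p_0z^{-t}$. Hence all rules covered by Theorem 1 satisfy*

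$$\mathrm{EMSE}(t)\ge p_0z^{-t}-o(1),\qquad t\le\tau N.$$

*The compensated DLMS algorithm with the constant step $\mu=1-1/z$ satisfies*

$$\mathrm{EMSE}(t)\le p_0z^{d-t}+\sigma^2\qquad\text{for all }t.$$

*If $d/N\to\theta<\infty$, then $N\log z\to\lambda$, where $\lambda e^{\lambda\theta}=1$.*

**Proof:** By eq. (8), $J(t)=p_0$ for $t\le d$, and for $t\ge d$,

$$\frac1{J(t+1)}\le\frac1{J(t)}+\frac1{N'J(t-d)}.$$

The sequence $z^t/p_0$ satisfies this recurrence with equality. Induction gives $1/J(t)\le z^t/p_0$.

For the constant step, eq. (20) gives

$$(1-\mu)^2+\mu^2N'z^d=1/z,\qquad \mu(N'+1)=z^{-d-1}+1-z^{-1}\le1.$$

Since $N\le N'+1$, the second relation implies $(1-\mu)^2+\mu^2(N+N')\le1$. Induction in eq. (7) then gives $A(t)\le p_0z^{-t}+\sigma^2$, and the upper bound follows.

Finally, $y=N'(z-1)$ lies in $(0,1]$ and satisfies $y(1+y/N')^d=1$. Hence $y\to\lambda$. ∎

Up to a time shift and the noise floor, the best decay is thus $e^{-\lambda t/N}$. Without delay $\lambda=1$, which is 4.34 dB per $N$ samples. For $d=N$ we get $\lambda=0.567\ldots$, which is 2.46 dB.

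For large $\theta$, $\lambda\sim(\log\theta)/\theta$. By the ratio $d/(d+1)$ of [1], the squared mean error of fixed step DLMS has exponent at most $2/\theta$. Its speed therefore falls short of the optimum by an unbounded factor as $\theta\to\infty$.

We turn to tracking. Let $q>0$ and $d/N\to\theta<\infty$, and write $\mathrm{EMSE}(\infty)=\limsup_{t\to\infty}\mathrm{EMSE}(t)$. Put

$$\ell=\frac12+\sqrt{\frac14+\theta+\frac{\sigma^2}q},\qquad J_\infty=q(\theta+\ell),\tag{21}$$

so that $q\ell^2=\sigma^2+J_\infty$.

Let $f(y)=(1+\sin y)/\cos y$ on $[0,\pi/2)$. This function is convex, and $f'/f=1/\cos y$. Hence $f(y)/(2y)$ is smallest at the root $y_0=0.7390\ldots$ of $y=\cos y$. Its minimum is

$$\rho=\frac{f(y_0)}{2y_0}=1.5319\ldots$$

**Theorem 3:** *Let $q>0$ and $d/N\to\theta<\infty$.*

*(a) Every sequence of local rules satisfying (3) has $\liminf_N\mathrm{EMSE}(\infty)\ge J_\infty$. No boundedness assumption is needed.*

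*(b) The compensated DLMS algorithm with $\mu=1/(\ell N)$ has $\mathrm{EMSE}(\infty)\to J_\infty$.*

*(c) The DLMS algorithm with $\mu=1/((\ell+\theta/y_0)N)$ has $\lim_N\mathrm{EMSE}(\infty)\le\rho J_\infty$. No choice of constant step sizes gives a smaller factor valid for all $\theta$.*

**Proof:** (a) Suppose that $\mathrm{EMSE}(\infty)<J'<J_\infty$ along a subsequence. For each $N$ choose $t_0$ such that $\mathrm{EMSE}(t)\le J'$ for all $t\ge t_0$. Put $w^*(t_0)$ and the entire history before sample $t_0$ into the seed, and subtract $w^*(t_0)$ from both $w$ and $w^*$. The result is a local rule with bounded EMSE for the model with $p_0=0$. By Theorem 1, the corresponding curve satisfies $J(t)\le J'+o(1)$ for $t\le\tau N$, for every $\tau$.

When $p_0=0$, induction in eq. (8) shows that $p(t)$ is nondecreasing, with increments at most $q/N$. Along a further subsequence, $p(\lfloor\tau N\rfloor)$ converges locally uniformly to a nondecreasing function $\bar p(\tau)\le J'-q\theta$. By eq. (8),

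$$\bar p'(\tau)=q-\frac{\bar p(\tau)^2}{\sigma^2+q\theta+\bar p(\tau-\theta)}\qquad(\tau>\theta).$$

The limit of $\bar p$ at infinity must make the right side vanish. It therefore equals $q\ell=J_\infty-q\theta$, a contradiction.

(b) For a constant step, eq. (7) is a linear recurrence with nonnegative coefficients. Their sum $(1-\mu)^2+\mu^2N'$ is below one for large $N$, because $\ell\ge1$. So $A(t)$ converges. As $N\to\infty$, its limit tends to the solution $A$ of

$$(2/\ell-1/\ell^2)A=(\sigma^2+q\theta)/\ell^2+q.$$

This solution is $A=q\ell$, and adding $q\theta$ gives $J_\infty$.

(c) Let $h$ solve $h(t+1)=h(t)-\mu h(t-d)$ for $t\ge0$, with $h(0)=1$ and $h(t)=0$ for $t<0$. Put $H=\sum_th(t)^2$, and set $e(s)=0$ for $s<0$. By eq. (4),

$$u(t)=h(t)u(0)+\sum_{s=0}^{t-1}h(t-1-s)\big[\delta(s)-\mu e(s-d)\big].$$

All the terms are uncorrelated. Thus $\mathrm{EMSE}(\infty)\ge qH/N$ in every case. If $\mu^2N'H<1$, eq. (5) gives

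$$\mathrm{EMSE}(\infty)=\frac{H(q/N+\mu^2N\sigma^2)}{1-\mu^2N'H}.\tag{22}$$

By [1][2], $H$ is finite exactly when $0<\mu<2\sin(\pi/(4d+2))$. In that range write $\mu=2\sin(\varphi/2)$, with $y=(d+\frac12)\varphi\in(0,\pi/2)$. The autocovariances $c_i=\sum_th(t)h(t+i)$ are the unique solution of the Yule–Walker equations

$$c_{i+1}=c_i-\mu c_{d-i}\quad(0\le i\le d),\qquad \mu(2c_d-\mu c_0)=1.$$

As in [4], substitution shows that $c_i$ is proportional to $\cos(i\varphi+\pi/4-y/2)$. The last equation then gives

$$H=c_0=\frac{f(y)}{2\mu\cos(\varphi/2)}.\tag{23}$$

Take $\mu=c/N$ with $1/c=\ell+\theta/y_0$. Then $H/N\to\bar H=f(c\theta)/(2c)$. Put $\beta=c\ell\in(0,1]$, so that $c\theta=(1-\beta)y_0$. By convexity, $f(c\theta)\le\beta+(1-\beta)f(y_0)$. Since $f(y_0)<3$, it follows that

$$\bar H\le\frac\ell2+\rho\theta,\qquad c^2\ell^2\bar H\le\frac\ell2(3\beta-2\beta^2)\le\frac{9\ell}{16}.$$

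Using $\sigma^2+\rho J_\infty\le\rho q\ell^2$ and $\rho>8/7$, we obtain

$$\bar H\big[q+c^2(\sigma^2+\rho J_\infty)\big]\le q\Big[\rho\theta+\Big(\frac12+\frac{9\rho}{16}\Big)\ell\Big]\le\rho J_\infty .$$

Equivalently, $\bar H(q+c^2\sigma^2)\le\rho J_\infty(1-c^2\bar H)$. Hence $c^2\bar H<1$, and eq. (22) gives the stated bound.

For sharpness, eq. (23) and $\mu\le\varphi$ give $H\ge(d+\frac12)f(y)/(2y)\ge\rho d$. So every constant step size has $\mathrm{EMSE}(\infty)\ge\rho qd/N$. On the other hand, $J_\infty/(q\theta)\to1$ as $\theta\to\infty$. ∎

For $d=0$, parts (a) and (b) show that tuned LMS is an asymptotically optimal local tracker.

## 5. CONCLUSION

Theorems 1–3 separate the loss caused by the delay from the loss caused by the DLMS update. When the delay is comparable to the number of taps, the convergence exponent drops from $1$ to $\lambda$. Neither more processing inside the cells nor $o(K)$ extra bits per sample can restore it. Eq. (6) reaches this limit at the cost of storing $d$ past values of each coefficient.

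For tracking, a designer can gain at most a factor $\rho$, about 1.85 dB, by replacing a tuned DLMS filter with any other local rule. For initial convergence under long delays, the possible gain over fixed step DLMS is unbounded.

The lower bounds are asymptotic in the number of cells, and they rely on independent white input vectors. They do not apply to a tapped delay line, where a cell with enough memory can reconstruct the inputs of the others. Inputs that are correlated across cells remain open.
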